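# Generalized Nash equilibrium seeking in stable population games under nonsmooth and degenerate convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the payoff dynamics model of Martinez-Piazuelo, Quijano and Ocampo-Martinez for generalized Nash equilibrium seeking in stable population games under impartial pairwise comparison protocols. Its equilibria set is known to be locally asymptotically stable when the game and the convex constraints are smooth and Slater and rank conditions hold. Under these hypotheses, we show that stability is global for all games and constraints if and only if every switch rate has a divergent integral. For Lipschitz stable games and nondecreasing switch rates, we then remove both the smoothness of the constraints and the constraint qualification. With gain functions from an explicit, problem-independent class, the strategic distribution converges to the set of generalized Nash equilibria from every initial state, provided that the constraints are feasible. This includes problems without Lagrange multipliers, where the closed loop has no equilibrium. For the Smith protocol and one such choice of gains, the equilibrium gap and the constraint violation are at most $O(t^{-1/12})$. A Cournot game illustrates the results.

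*Key words:* Game theory; Evolutionary dynamics models; Payoff dynamics models; Nonsmooth systems; Constraint qualifications.

## 1 Introduction

Population games describe large groups of agents who revise their strategies from time to time by simple rules, called revision protocols (Sandholm 2010). A central question is whether these revisions lead to an equilibrium. Hofbauer & Sandholm (2009) give a positive answer for smooth stable games under several families of protocols. Fox & Shamma (2013) interpret their argument as a passivity property, and Park et al. (2019) use it to treat payoffs generated by a payoff dynamics model (PDM).

When the strategic distribution must also satisfy joint constraints, the target is a generalized Nash equilibrium (GNE). Martinez-Piazuelo et al. (2022a) design a PDM that adjusts one price per constraint. Their main result, Theorem 3, states that the equilibria set of the closed loop is asymptotically stable under impartial pairwise comparison (IPC) protocols. It assumes a continuously differentiable stable game, twice continuously differentiable convex inequality constraints, a strictly feasible interior point, and linearly independent affine equality constraints.

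That theorem leaves three questions open. First, it is local, and its Lyapunov function may have unbounded sublevel sets. Second, it excludes constraints given by norms or maxima, and its authors propose weakening the differentiability assumptions as future work. Third, it relies on a constraint qualification. Without one, a GNE still exists, but there may be no prices that support it.

*Contributions:* We address the three questions for the same PDM, with subgradients in place of gradients where needed. The game is always Lipschitz and stable. No potential or strict monotonicity is assumed.

1. Under the Slater and rank conditions, the equilibria set is globally asymptotically stable if every switch rate $\phi$ satisfies $\int_0^\infty\phi=\infty$. The convex constraints must have Lipschitz gradients, unless the switch rates are nondecreasing, in which case they may be nondifferentiable. If one of the integrals is finite, global convergence fails for a single affine constraint (Theorem 1).
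2. For nondecreasing switch rates and suitable nondecreasing gains, feasibility of the convex constraints suffices for global convergence to the GNE set (Theorem 2). The usual linear gains are suitable when all constraints are written as inequalities. When equalities have their own prices, it suffices to make the growth gain of the inequality prices $o(s^3)$ at the origin.
3. For the Smith protocol and one fixed choice of gains, the gap and the violation are at most $O(t^{-1/12})$ on every feasible problem, with a problem-dependent constant (Corollary 1).

All three statements concern the trajectory itself, without time averaging.

*Related work:* The closest work is Martinez-Piazuelo et al. (2022a), from which we take the PDM and its Lyapunov function. The equality-constrained case appears in Martinez-Piazuelo et al. (2022b), and the Brown–von Neumann–Nash dynamics in Martinez-Piazuelo et al. (2022c). Global results for general payoff mechanisms, such as Park et al. (2019) and Jeng & Martins (2026), assume that the mechanism has a bounded state. The integrators considered here have no such bound, and their state must diverge in some of the problems we cover. Our use of integration by parts is related to the counterclockwise dissipativity arguments of Martins et al. (2024), which apply to a static game only if it has a potential.

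Outside population games, Goebel (2017) treats nonsmooth Euclidean saddle-point dynamics when a saddle point exists. Andrews et al. (2025) prove convergence of augmented Lagrangian methods for convex programs without constraint qualifications, working with the dual function. Zhang et al. (2024) solve monotone variational inequalities by primal methods that need no information on the multipliers. In our setting there is no dual function, and the primal update is dictated by the agents. Tools borrowed from optimization and from the theory of doubly nonlinear equations are credited where they are used. To our knowledge, the three results above are new.

Sections 2 and 3 set out the model and the problem. Section 4 describes the PDM, and Section 5 states the main results. Section 6 gives an example and Section 7 concludes. The proofs are collected in Section 8.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{col}(\cdot)$ stacks vectors, and $[s]_+=\max(s,0)$ acts entrywise. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the data and, when a solution is fixed, on that solution, but never on time.

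## 2 Population games and evolutionary dynamics

### 2.1 Population games

Let $\mathcal P=\{1,\dots,N\}$ index the populations. Population $k$ has mass $m^k>0$ and strategies $\mathcal S^k=\{1,\dots,n^k\}$, with $n^k\ge2$. With $n=\sum_kn^k$, the set of strategic distributions is

$$\Delta=\Big\{x\in\mathbb R^n_{\ge0}:\ \sum_{i\in\mathcal S^k}x_i^k=m^k,\ \forall k\in\mathcal P\Big\}.$$

We denote by $A_\Delta\in\mathbb R^{N\times n}$ the matrix of these $N$ equations. A game is a map $f:\Delta\to\mathbb R^n$.

**Standing Assumption 1** *The game $f$ is Lipschitz continuous and stable, that is, $(x-y)^\top(f(x)-f(y))\le0$ for all $x,y\in\Delta$.* □

### 2.2 Evolutionary dynamics

**Definition 1** *A rate map is a locally Lipschitz function $\rho:\mathbb R\to\mathbb R_{\ge0}$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Its primitive is $\hat\rho(s)=\int_0^s\rho$. A rate map is persistent if $\int_0^\infty\rho=\infty$, and steep if $\liminf_{s\downarrow0}\rho(s)/s>0$.* □

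Every nondecreasing rate map is persistent.

Under an IPC protocol with payoff vector $p\in\mathbb R^n$, agents of population $k$ switch from $i$ to $j$ at rate $\phi_j^k(p_j^k-p_i^k)$, where each *switch rate* $\phi_j^k$ is a rate map. The resulting evolutionary dynamics model (EDM) is

$$\dot x_i^k=v_i^k(x,p):=\sum_{j\in\mathcal S^k}\Big(x_j^k\phi_i^k(p_i^k-p_j^k)-x_i^k\phi_j^k(p_j^k-p_i^k)\Big).\tag{1}$$

The choice $\phi_j^k=[\cdot]_+$ is the protocol of Smith (1984). Define the best response gap, the storage function, and the dissipation by

$$\gamma(x,p)=\max_{y\in\Delta}(y-x)^\top p,\qquad S(x,p)=\sum_{k\in\mathcal P}\sum_{i,j\in\mathcal S^k}x_i^k\hat\phi_j^k(p_j^k-p_i^k),\qquad \sigma(x,p)=-\nabla_xS^\top v.\tag{2}$$

The function $S$ and part (a) below come from Smith (1984) and Hofbauer & Sandholm (2009). Parts (b) and (c) are the estimates we need for unbounded payoffs.

**Lemma 1** *Let $\Phi(R)=\min_{k,j}\hat\phi_j^k(R)$. There is a constant $K$ such that the following hold for all $x\in\Delta$, $p\in\mathbb R^n$ and $R>0$.*

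*(a) $\nabla_pS=v$. The functions $\gamma$, $S$, $\sigma$ and $p^\top v$ are continuous and nonnegative, and they have the same zeros.*

*(b) $\|v\|+p^\top v\le K\sigma^{1/3}+K\|p\|\sigma$, and $\gamma\le KR+2\|p\|S/\Phi(R)$.*

*(c) If the switch rates are nondecreasing, then $S$ is convex in $p$ and*

$$S\le p^\top v,\qquad \|v\|+p^\top v\le K(\sigma^{1/3}+\sigma),\qquad \gamma\le KR+RS/\Phi(R).\qquad\square$$

## 3 Problem statement

Let $h(x)=Ax-b\in\mathbb R^{C_=}$ and $g(x)=\operatorname{col}(g_1(x),\dots,g_{C_\le}(x))$, where $C_=,C_\le\ge0$. The feasible set is

$$\Omega=\{x\in\Delta:\ h(x)=0,\ g_q(x)\le0\text{ for all }q\}.$$

We write $c=\operatorname{col}(h,g)$, $g^+=[g]_+$ and $g^-=[-g]_+$.

**Standing Assumption 2** *The set $\Omega$ is nonempty, and one of the following cases holds.*

*(D) Each $g_q$ is convex and differentiable on $\mathbb R^n_{\ge0}$, with gradient Lipschitz on $\Delta$. We set $\partial g_q(x)=\{\nabla g_q(x)\}$.*

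*(N) Each $g_q:\mathbb R^n\to\mathbb R$ is convex, with subdifferential $\partial g_q$, and the switch rates are nondecreasing.* □

In both cases $g_q$ is Lipschitz on $\Delta$, and the graph of $\partial g_q$ over $\Delta$ is compact. Case (D) contains the setting of Martinez-Piazuelo et al. (2022a), whose notion of equilibrium we keep.

**Definition 2** *The equilibrium gap at $x\in\Delta$ is $\Gamma(x)=\max_{y\in\Omega}(y-x)^\top f(x)$. The set of generalized Nash equilibria is $\mathrm{GNE}=\{x\in\Omega:\Gamma(x)=0\}$.* □

The function $\Gamma$ is continuous and satisfies $\Gamma(x)\ge-K\operatorname{dist}(x,\Omega)$. The set GNE solves a continuous variational inequality on a nonempty compact convex set, so it is nonempty and compact (Facchinei & Pang 2003, Corollary 2.2.5).

**Definition 3** *The constraints are qualified if some $\tilde x\in\Omega$ with positive entries has $g_q(\tilde x)<0$ for all $q$, and $[A^\top,A_\Delta^\top]^\top$ has full row rank.* □

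Martinez-Piazuelo et al. (2022a) assume this property throughout. Here it is assumed only where stated. The goal is to obtain $\operatorname{dist}(x(t),\mathrm{GNE})\to0$ from every initial state by acting on $p$ alone.

## 4 Proposed approach

Let $z=\operatorname{col}(\mu,\lambda)\in\mathcal Z:=\mathbb R^{C_=}\times\mathbb R^{C_\le}_{\ge0}$ be the vector of prices. We use the PDM of Martinez-Piazuelo et al. (2022a), allowing subgradients:

$$p=f(x)-A^\top\mu-\sum_q\lambda_q\xi_q,\qquad \xi_q\in\partial g_q(x),\tag{3}$$

$$\begin{aligned}\dot\mu_l&=\vartheta_l^+(h_l(x))-\vartheta_l^-(-h_l(x)),\\ \dot\lambda_q&=\theta_q^+(g_q(x))-\lambda_q\theta_q^-(-g_q(x)).\end{aligned}\tag{4}$$

The *gains* $\vartheta_l^\pm$ and $\theta_q^\pm$ are rate maps chosen by the designer. A triple $(x,z,p)$ is *admissible* if $(x,z)\in\Delta\times\mathcal Z$ and $p$ has the form (3). Admissible triples form a closed set and satisfy $\|p\|\le K(1+\|z\|)$.

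**Definition 4** *A solution of the EDM-PDM system is a locally Lipschitz curve $(x,z):[0,\infty)\to\Delta\times\mathcal Z$, together with measurable selections $\xi_q(t)\in\partial g_q(x(t))$, such that (1) and (4) hold almost everywhere with $p$ given by (3).* □

In case (N) the payoff may be discontinuous, and we do not assume that solutions are unique. Our results hold for every solution. The equilibria set is

$$\mathcal E=\big\{(x,z)\in\Omega\times\mathcal Z:\ \lambda^\top g(x)=0,\text{ and }\gamma(x,p)=0\text{ for some admissible }(x,z,p)\big\}.\tag{5}$$

In case (D) this is the set described in Theorem 1 of Martinez-Piazuelo et al. (2022a).

Let $U(x,z)=c(x)^\top\dot z$, where $\dot z$ stands for the right-hand side of (4). Each summand $h_l\dot\mu_l$ and $g_q\dot\lambda_q$ is nonnegative. Moreover, $U=0$ exactly when $x\in\Omega$ and $\lambda^\top g(x)=0$.

**Lemma 2** *(a) For every admissible triple and every $y\in\Delta$,*

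$$(y-x)^\top f(x)+z^\top\big(c(x)-c(y)\big)\le\gamma(x,p).\tag{6}$$

*In particular, $(x,z)\in\mathcal E$ implies $x\in\mathrm{GNE}$.*

*(b) Let $(x,z)$ and $\xi_q$ satisfy Definition 4, except possibly for (1). Then $\frac{d}{dt}g_q(x)=\xi_q^\top\dot x$ almost everywhere, and for all $T>0$,*

$$\int_0^TU\,dt=\big[z^\top c(x)\big]_0^T+\int_0^T(p-f(x))^\top\dot x\,dt.\tag{7}$$

□

**Lemma 3** *There is a solution from every initial state in $\Delta\times\mathcal Z$. Every solution satisfies $\|z(t)\|\le\|z(0)\|+Kt$, where $K$ depends only on the data.* □

## 5 Analysis of the EDM-PDM system

We use the Lyapunov function of Martinez-Piazuelo et al. (2022a), regarded as a continuous function of the admissible triple:

$$V(x,z,p)=S(x,p)+G(z,c(x)),\tag{8}$$

$$G(z,c)=\sum_l\big(\hat\vartheta_l^+(h_l)+\hat\vartheta_l^-(-h_l)\big)+\sum_q\big(\hat\theta_q^+(g_q)+\lambda_q\hat\theta_q^-(-g_q)\big).$$

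The functions $G$ and $U$ vanish at the same states. Hence $(x,z)\in\mathcal E$ if and only if $V=0$ at some admissible triple $(x,z,p)$. Along a solution we write $V(t)$, $S(t)$, $\sigma(t)$, and so on.

For smooth data, the next inequality is contained in the proof of their Theorem 3. In case (N) the chain rule cannot be applied to $V(t)$, but the inequality remains valid.

**Lemma 4** *For every solution there is a set $\mathcal T\subseteq[0,\infty)$, with complement of measure zero, such that*

$$V(t)+\int_s^t\sigma\le V(s)\qquad\text{for all }s\le t\text{ in }\mathcal T.\tag{9}$$

*In particular, $V$ is bounded on $\mathcal T$ and $\int_0^\infty\sigma<\infty$. In case (D) one can take $\mathcal T=[0,\infty)$.* □

A bound on $V$ does not by itself bound the prices. The following lemma gives a substitute.

**Lemma 5** *Let the constraints be qualified and the switch rates persistent. Every sequence of admissible triples along which $V$ is bounded and $h(x)\to0$ has a subsequence converging to an admissible triple.* □

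We can now identify the protocols for which the local theorem becomes global.

**Theorem 1** *(a) Let the constraints be qualified and every switch rate persistent. For any gains, $\mathcal E$ is nonempty, compact, and globally asymptotically stable. That is, every solution converges to $\mathcal E$, and for each $\varepsilon>0$ all solutions starting close enough to $\mathcal E$ remain within distance $\varepsilon$ of it.*

*(b) Suppose that some switch rate is not persistent. For the game $f=0$ there is a single qualified affine inequality constraint such that, for any gains, $x(t)$ stays bounded away from $\Omega$ for a nonempty relatively open set of initial states.* □

For example, the switch rate $[s]_+/(1+s^2)$ always gives global stability under smooth qualified constraints, whereas $[s]_+/(1+s^4)$ does not.

We now drop the constraint qualification, so $\mathcal E$ may be unbounded or empty. The function $V$ still decays, with an exponent that does not depend on the constraints.

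**Lemma 6** *Let all switch rates and gains be nondecreasing. Every solution satisfies $V(t)\le Kt^{-1/2}$ for all $t\in\mathcal T$ with $t\ge1$.* □

This gives asymptotic feasibility. To deduce optimality from (6), one must also control the products of prices and constraint values, as in the sequential optimality conditions of Andreani et al. (2010). These products need not be small when $V$ is small. In cases (a) and (b) below we show that the prices grow too slowly to offset the decay in Lemma 6.

**Theorem 2** *Let all switch rates and gains be nondecreasing, and let one of the following hold.*

*(a) $C_==0$, and every $\theta_q^-$ is steep.*

*(b) Every $\vartheta_l^\pm$ and $\theta_q^-$ is steep, and $\theta_q^+(s)=o(s^3)$ as $s\downarrow0$ for every $q$.*

*(c) Some point of $\Omega$ satisfies strictly every inequality constraint that is not affine.*

*Then every solution satisfies $\operatorname{dist}(x(t),\mathrm{GNE})\to0$ as $t\to\infty$. If $\mathcal E=\emptyset$, then also $\|z(t)\|\to\infty$.* □

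**Remark 1** Condition (b) involves only the gains. Condition (a) applies to any feasible set once each equality is written as two inequalities. Thus, for Lipschitz stable games and nondecreasing switch rates, a single choice of gains works whenever a GNE exists. Both choices of gains in Section 6 of Martinez-Piazuelo et al. (2022a) are nondecreasing and steep, so they are allowed in (a) and (c). Condition (c) holds for every feasible system of affine constraints. □

**Corollary 1** *Let $\phi_j^k=\vartheta_l^\pm=\theta_q^-=[\cdot]_+$ and $\theta_q^+=[\cdot]_+^5$. For every solution there is a constant $K$ such that, for all $t\ge1$,*

$$\Gamma(x(t))\le Kt^{-1/12},\qquad\|g^+(x(t))\|\le Kt^{-1/12},\qquad\|h(x(t))\|\le Kt^{-1/4}.\qquad\square$$

**Remark 2** Theorems 1(a) and 2 remain true if, in some populations, agents switch to $j$ at rate $\phi_j^k(\pi_j^k)$, where $\pi_j^k=p_j^k-(x^k)^\top p^k/m^k$ and $\phi_j^k$ is a nondecreasing rate map. This includes the Brown–von Neumann–Nash dynamics. □

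## 6 An illustrative application example

Consider a Cournot game in which three companies of unit capacity supply two markets. The price in market $i$ is $4-\sum_rx_i^r$. Company 1 pays a unit cost for deliveries to market 1, and there are no other costs. The marginal profits are

$$f_i^k(x)=4-\sum_{r=1}^3x_i^r-x_i^k-\beta_i^k,$$

where $\beta_1^1=1$ and all other $\beta_i^k$ are zero. The Jacobian is negative definite, so the game is stable. With $u_k=x_1^k$, impose a fixed demand, a shared capacity, and a cap:

$$h=u_1+u_2+u_3-\tfrac32,\qquad g_1=\sqrt{2(u_1^2+u_2^2)}+u_3-\tfrac32,\qquad g_2=\max(u_1,u_2)-\tfrac25 .$$

On $\Delta$ we have $g_1\ge h$, with equality exactly when $u_1=u_2$. Hence $\Omega$ is the segment $u=(s,s,\frac32-2s)$ with $\frac14\le s\le\frac25$. On this segment $f_1^k-f_2^k=1-2u_k-\beta_1^k$. For $x,y\in\Omega$ with parameters $s$ and $s'$, it follows that

$$(y-x)^\top f(x)=(s'-s)(5-12s).$$

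Since $5-12s>0$, the unique GNE is $u^*=(\frac25,\frac25,\frac7{10})$. The function $g_2$ is not differentiable there.

No prices support this GNE. Every company uses both markets at $u^*$, so a point of $\mathcal E$ would require $p_1^k=p_2^k$ for all $k$. However, every admissible payoff at $u^*$ satisfies

$$p_1^1-p_2^1\le-\tfrac45-\mu-\lambda_1<-\tfrac25-\mu-\lambda_1=p_1^3-p_2^3 .$$

Thus $\mathcal E=\emptyset$. Nevertheless, with the gains of Corollary 1 and any nondecreasing switch rates, Theorem 2 gives $u(t)\to u^*$ from every initial state, while $\|z(t)\|\to\infty$.

## 7 Concluding remarks

For smooth qualified constraints, persistence of the switch rates is exactly what makes the PDM globally stable for all Lipschitz stable games. For nondecreasing switch rates and suitable gains, the strategic distribution converges to the GNE set under any feasible convex constraints.

Theorem 2 does not cover the combination of equality prices, a steep $\theta_q^+$, and nonaffine constraints that violate its condition (c). We do not know whether convergence can fail in that case. We also do not claim that the exponent $1/12$ is optimal, or that $x(t)$ converges to a single point when the GNE is not unique.

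## 8 Proofs

### 8.1 Proof of Lemma 1

For each $e=(k,i,j)$ with $i,j\in\mathcal S^k$, put $\omega_e=x_i^k$, $\delta_e=[p_j^k-p_i^k]_+$, $\phi_e=\phi_j^k(\delta_e)$ and $\hat\phi_e=\hat\phi_j^k(\delta_e)$. By (1),

$$u^\top v=\sum_e\omega_e\phi_e\,(u_j^k-u_i^k)\qquad\text{for all }u\in\mathbb R^n .$$

The right-hand side is the derivative of $S(x,\cdot)$ in the direction $u$, so $\nabla_pS=v$.

Now take $u=\nabla_xS$, whose entries are $u_i^k=\sum_r\hat\phi_r^k(p_r^k-p_i^k)$. If $p_j^k>p_i^k$, each term of $u_i^k$ is at least the corresponding term of $u_j^k$, and the terms with $r=j$ differ by $\hat\phi_e$. Also, $\gamma=\sum_{k,i}x_i^k(\max_jp_j^k-p_i^k)$. Therefore

$$\begin{gathered}S=\sum_e\omega_e\hat\phi_e,\qquad p^\top v=\sum_e\omega_e\phi_e\delta_e,\qquad\|v\|\le2\sum_e\omega_e\phi_e,\\ \sigma\ge\sum_e\omega_e\phi_e\hat\phi_e,\qquad\gamma\le\sum_e\omega_e\delta_e\le n\gamma.\end{gathered}\tag{10}$$

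Each of $\gamma$, $S$, $\sigma$ and $p^\top v$ vanishes exactly when all $\omega_e\delta_e$ vanish. For $\sigma$, note that $v=0$ in that case. This proves (a).

Let $L$ be a Lipschitz constant of all switch rates on $[0,1]$. On this interval each of them satisfies $\phi(s)^2=2\int_0^s\phi\phi'\le2L\hat\phi(s)$. Hence $\delta_e\le1$ implies $(\omega_e\phi_e)^3\le2L\omega_e^2\sigma$. If $\delta_e>1$, then $\omega_e\phi_e(2+\delta_e)\le3\sigma\delta_e/\hat\phi_e$. From (10) we obtain

$$\|v\|+p^\top v\le K\sigma^{1/3}+3\sigma\sum_{\delta_e>1}\frac{\delta_e}{\hat\phi_e},\qquad \gamma\le KR+\sum_{\delta_e>R}\omega_e\hat\phi_e\,\frac{\delta_e}{\hat\phi_e}.$$

For any $R>0$, the inequality $\delta_e>R$ implies $\delta_e/\hat\phi_e\le2\|p\|/\Phi(R)$. This gives (b).

If the switch rates are nondecreasing, their primitives are convex and vanish at zero. Then $S$ is convex in $p$, $\hat\phi_e\le\phi_e\delta_e$, and $\delta_e>R$ implies $\delta_e/\hat\phi_e\le R/\Phi(R)$. This gives (c). ■

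### 8.2 Proof of Lemma 2

(a) Substitute (3) into $(y-x)^\top p\le\gamma$, and use $A(y-x)=h(y)-h(x)$ and $\xi_q^\top(y-x)\le g_q(y)-g_q(x)$. This yields (6). If $(x,z)\in\mathcal E$ and $y\in\Omega$, then (6) gives $(y-x)^\top f(x)\le z^\top c(y)\le0$.

(b) Let $x$ and $g_q\circ x$ be differentiable at $t>0$. The function $s\mapsto g_q(x(s))-\xi_q(t)^\top x(s)$ has a minimum at $s=t$, so its derivative vanishes there. This proves the first claim. Consequently $z^\top\frac d{dt}c(x)=(f(x)-p)^\top\dot x$ almost everywhere, and (7) follows from the product rule. ■

### 8.3 Proof of Lemma 3

On $\Delta\times\mathcal Z$ we have $|\dot\mu_l|\le K$ and $\dot\lambda_q\le K$. Since $\lambda_q\ge0$, the growth bound follows.

*Case (D).* Extend $f$, $c$ and $\nabla g_q$ from $\Delta$ to $\mathbb R^n$ by composing with the projection onto $\Delta$. The system becomes a locally Lipschitz differential equation. Along a local solution, each $x^k$ solves a linear equation whose matrix has nonnegative off-diagonal entries and zero column sums. Each $\lambda_q$ solves a scalar linear equation with nonnegative forcing. Hence $\Delta\times\mathcal Z$ is invariant, and the growth bound gives global existence. This argument does not use feasibility, and neither does the proof of (7).

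*Case (N).* We use regularization and Minty's monotonicity argument, as is standard for doubly nonlinear equations (Colli & Visintin 1990). Mollification gives smooth convex functions $g_q^r\to g_q$ locally uniformly, with gradients uniformly bounded on $\Delta$. Let $(x^r,z^r)$ be the corresponding solutions from the given initial state, with $\xi_q^r=\nabla g_q^r(x^r)$ and payoffs $p^r$.

On each $[0,T]$, these functions are uniformly bounded, and $(x^r,z^r)$ is uniformly Lipschitz. Along a diagonal subsequence, $(x^r,z^r)\to(x,z)$ locally uniformly, while $\dot x^r\rightharpoonup\dot x$ and $\xi_q^r\rightharpoonup\xi_q$ weakly in each $L^2(0,T)$. Then (4) holds, and

$$p^r\rightharpoonup p:=f(x)-A^\top\mu-\sum_q\lambda_q\xi_q.$$

Pass to the weak limit in $g_q^r(y)\ge g_q^r(x^r)+(\xi_q^r)^\top(y-x^r)$, for $y$ in a countable dense subset of $\mathbb R^n$. This gives $\xi_q(t)\in\partial g_q(x(t))$ almost everywhere, and everywhere after a change on a null set.

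It remains to prove (1). Identity (7) holds for the approximations and for the limit. All its terms other than $\int_0^T(p^r)^\top\dot x^r$ converge to their counterparts, so $\int_0^T(p^r)^\top\dot x^r\to\int_0^Tp^\top\dot x$.

By Lemma 1, $v(x,\cdot)$ is the gradient of a convex function. Thus, for every bounded measurable $u$,

$$0\le\lim_{r\to\infty}\int_0^T\big(\dot x^r-v(x^r,u)\big)^\top(p^r-u)\,dt=\int_0^T\big(\dot x-v(x,u)\big)^\top(p-u)\,dt.$$

Take $u=p+\varepsilon(\dot x-v(x,p))$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain $\int_0^T\|\dot x-v(x,p)\|^2dt\le0$. ■

### 8.4 Proof of Lemma 4

Write $f(t)=f(x(t))$ and $c(t)=c(x(t))$. Both are locally Lipschitz, and stability gives $\dot x^\top\dot f\le0$ almost everywhere.

The gradient $\nabla_cG$ equals $\dot z$. The derivative $\partial G/\partial\lambda_q=\hat\theta_q^-(-g_q)\ge0$ is nonzero only when $g_q<0$, and then $\dot\lambda_q\le0$. So $\dot G\le\dot z^\top\dot c$ almost everywhere. It suffices to prove that, as distributions on $(0,\infty)$,

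$$\dot S\le-\sigma+\dot x^\top\dot f-\dot z^\top\dot c.\tag{11}$$

Indeed, $V(t)+\int_0^t\sigma$ then has a nonpositive distributional derivative, so it agrees almost everywhere with a nonincreasing function. In case (D) it is continuous, hence nonincreasing on $[0,\infty)$. The remaining claims follow because $V$ and $\sigma$ are bounded on $[0,1]$.

*Case (D).* Here $p(t)$ is locally Lipschitz. By the chain rule, almost everywhere,

$$\dot S=-\sigma+\dot x^\top\dot p=-\sigma+\dot x^\top\dot f-\dot z^\top\dot c-\sum_q\lambda_q\dot x^\top\dot\xi_q .$$

Monotonicity of $\nabla g_q$ gives $\dot x^\top\dot\xi_q\ge0$, which proves (11).

*Case (N).* The statement is analogous to the monotonicity of the slope along convex gradient flows (Ambrosio et al. 2008). We prove it by an averaged comparison.

Fix $t>0$. For almost every $s>t$ we have $\dot x(s)=\nabla_pS(x(s),p(s))$, so convexity gives

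$$S(s)\le S(x(s),p(t))+\dot x(s)^\top\big(p(s)-p(t)\big).$$

Expanding $p(s)-p(t)$ by (3) and using Lemma 2(b), we get

$$S(s)-S(t)\le D(t,s)-\sum_q\lambda_q(t)\big(\xi_q(s)-\xi_q(t)\big)^\top\dot x(s),$$

where

$$D(t,s)=S(x(s),p(t))-S(x(t),p(t))+\dot x(s)^\top\big(f(s)-f(t)\big)-\big(z(s)-z(t)\big)^\top\dot c(s).$$

For every $\eta>0$, Lemma 2(b) and the subgradient inequality give

$$\int_t^{t+\eta}\big(\xi_q(s)-\xi_q(t)\big)^\top\dot x(s)\,ds=g_q(x(t+\eta))-g_q(x(t))-\xi_q(t)^\top\big(x(t+\eta)-x(t)\big)\ge0.$$

Therefore

$$\frac2{\eta^2}\int_t^{t+\eta}\big(S(s)-S(t)\big)\,ds\le\frac2{\eta^2}\int_t^{t+\eta}D(t,s)\,ds.\tag{12}$$

On bounded time intervals $|D(t,s)|\le K(s-t)$, so the right-hand side of (12) is bounded there, uniformly in $\eta\le1$. Almost every $t$ is a differentiability point of $x$, $z$ and $f(\cdot)$, a Lebesgue point of $\dot x$ and $\dot c$, and a point where (1) holds. At such $t$, the right-hand side of (12) converges to that of (11) as $\eta\downarrow0$.

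Multiply (12) by a smooth $\psi\ge0$ with compact support in $(0,\infty)$, and integrate over $t$. After a change of variables, the left-hand side is

$$\int_0^\infty S(t)\,\frac2{\eta^2}\int_0^\eta\big(\psi(t-\tau)-\psi(t)\big)\,d\tau\,dt,$$

which tends to $-\int_0^\infty S\dot\psi\,dt$. Dominated convergence on the right-hand side yields (11). ■

### 8.5 Proof of Lemma 5

The rank condition means that $A$ maps $\ker A_\Delta$ onto $\mathbb R^{C_=}$. By perturbing $\tilde x$, we find $\varepsilon>0$ with the following property: for each $u$ with $\|u\|\le1$, some $y\in\Delta$ has $h(y)=-4\varepsilon u$ and $g_q(y)\le-4\varepsilon$ for all $q$.

Consider a triple of the sequence. Put $|z|=\|\mu\|+\sum_q\lambda_q$, and choose $u$ with $\mu^\top u=\|\mu\|$. Then (6) gives

$$4\varepsilon|z|\le K+\gamma+\|\mu\|\,\|h(x)\|+\lambda^\top g^-(x).$$

Far enough along the sequence, each of the last three terms is at most $\varepsilon|z|+K$:

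- For $\gamma$, use Lemma 1(b) with a large fixed $R$. Here $S$ is bounded, $\|p\|\le K(1+|z|)$, and $\Phi(R)\to\infty$ by persistence.
- For the second term, use $h(x)\to0$.
- For the third, note that for each $q$ either $g_q^-\le\varepsilon$ or $\lambda_q\le V/\hat\theta_q^-(\varepsilon)$.

Hence $z$ and $p$ are bounded along the sequence. The set of admissible triples is closed, so the claim follows. ■

### 8.6 Proof of Theorem 1

*(a) Attractivity.* Fix a solution. Taking $y\in\Omega$ in (6) gives

$$z^\top c(x)\le K+\gamma.\tag{13}$$

By Lemmas 1(b), 3 and 4, we have $\gamma(T)\le KR+K(1+T)/\Phi(R)$ for $T\in\mathcal T$, with $K$ independent of $R$. Since $R$ is arbitrary and $\Phi(R)\to\infty$, it follows that $\gamma(T)=o(T)$. Now (7), (13) and Lemma 1(b) give, for $T\in\mathcal T$,

$$\int_0^TU\,dt\le o(T)+K\int_0^T\sigma^{1/3}dt+K\int_0^T(1+t)\sigma\,dt .$$

Recall that $\sigma$ is integrable. The first integral on the right is $O(T^{2/3})$ by Hölder's inequality, and the second is $o(T)$ by dominated convergence. So $\int_0^T(U+\sigma)\,dt=o(T)$, and there are times $t_r\to\infty$ in $\mathcal T$ with $U(t_r)+\sigma(t_r)\to0$.

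In particular $h(x(t_r))\to0$. By Lemma 5, a subsequence of the triples converges to an admissible triple with $U=\sigma=0$, and hence with $V=0$. Thus $\mathcal E\ne\emptyset$. By continuity of $V$ and (9), $V(t)\to0$ along $\mathcal T$.

Lemma 5, applied to sequences with $V=0$, shows that $\mathcal E$ is compact. Applied to sequences with $V\to0$, it shows that for each $\varepsilon>0$ there is $\eta>0$ such that, for admissible triples,

$$V(x,z,p)\le\eta\ \Longrightarrow\ \operatorname{dist}((x,z),\mathcal E)\le\varepsilon.\tag{14}$$

Since $\mathcal T$ is dense and the solution is continuous, the solution converges to $\mathcal E$.

*(a) Stability.* In case (D), $V$ is a continuous function of $(x,z)$ that vanishes on the compact set $\mathcal E$. Stability follows from (9) and (14).

In case (N), $V$ need not be small near $\mathcal E$, so we show that it becomes small quickly. Let a solution start within distance $\tau^2$ of some $(x^*,z^*)\in\mathcal E$, where $0<\tau\le1$. The constants below do not depend on the solution, on $(x^*,z^*)$, or on $\tau$. By Lemma 3, the speed of $(x,z)$ is at most $K$ on $[0,1]$. Hence

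$$\|(x(t),z(t))-(x^*,z^*)\|\le K\tau\quad\text{and}\quad G(t)\le K\tau\qquad\text{for }t\in[0,\tau].$$

Define $\ell(y)=(z^*)^\top c(y)-(y-x^*)^\top f(x^*)$. This function is Lipschitz on $\Delta$ and vanishes at $x^*$. It is nonnegative by (6). Lemmas 1(c) and 2(b) give, almost everywhere,

$$S\le p^\top\dot x=-\frac d{dt}\ell(x)+\big(f(x)-f(x^*)\big)^\top\dot x-(z-z^*)^\top\frac d{dt}c(x).$$

Therefore $\int_0^\tau S\,dt\le\ell(x(0))+K\tau^2\le K\tau^2$. So some $t_0\in\mathcal T\cap(0,\tau)$ has $V(t_0)\le K\tau$. For small $\tau$, the solution is within $\varepsilon$ of $\mathcal E$ before $t_0$ by the speed bound, and afterwards by (9) and (14).

*(b)* Suppose that $\int_0^\infty\phi_j^k<\infty$. Write $m=m^k$ and $u=x_j^k$. Take $f=0$ and the single constraint $g_1(x)=m/2-u$, which is qualified. Then $p_j^k=\lambda_1$ and all other payoffs vanish, so

$$\dot u=(m-u)\,\phi_j^k(\lambda_1).$$

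Let $\alpha>0$ be the minimum of $\theta_1^+$ on $[m/4,m/2]$. As long as $u\le m/4$, we have $\dot\lambda_1\ge\alpha$, and therefore

$$u(t)\le u(0)+\frac m\alpha\int_{\lambda_1(0)}^\infty\phi_j^k(s)\,ds .$$

Take $u(0)<m/8$, and take $\lambda_1(0)$ so large that the integral is less than $\alpha/8$. Then $u$ never reaches $m/4$, so $g_1(x(t))>m/4$ for all $t$. ■

### 8.7 Proof of Lemma 6

A nondecreasing rate map satisfies $\hat\rho(s)\le s\rho(s)$, so $G\le U$. By Lemma 1(c), $S\le p^\top v$ and $\gamma$ is bounded on $\mathcal T$. Put $I(T)=\int_0^TV\,dt$. For $T\in\mathcal T$, relations (7) and (13), Lemma 1(c) and the integrability of $\sigma$ give

$$I(T)\le\int_0^T(U+p^\top v)\,dt\le K+K\int_0^T\big(\|v\|+p^\top v\big)\,dt\le K+K\int_0^T\sigma^{1/3}dt .$$

On the other hand, Fubini's theorem and (9) give

$$\int_0^Tt\,\sigma(t)\,dt=\int_0^T\!\!\int_s^T\sigma(t)\,dt\,ds\le I(T).$$

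By Hölder's inequality,

$$\int_0^T\sigma^{1/3}dt\le\Big(\int_0^Tt\sigma\,dt\Big)^{1/3}\Big(\int_0^Tt^{-1/2}dt\Big)^{2/3}\le\big(4T\,I(T)\big)^{1/3}.$$

Hence $I(T)\le K+K(T\,I(T))^{1/3}$. Young's inequality gives $I(T)\le KT^{1/2}$ for $T\ge1$. Finally, $TV(T)\le I(T)$ by (9). ■

### 8.8 Proof of Theorem 2

Pointwise estimates below are taken at $t\in\mathcal T$ with $t\ge1$. Conclusions about $x(t)$ and $z(t)$ extend to all $t\ge1$ by continuity.

By Lemma 6, $V\to0$. Thus $h(x)\to0$ and $g^+(x)\to0$, and compactness of $\Delta$ gives $\operatorname{dist}(x,\Omega)\to0$. Lemma 1(c), with $R$ arbitrarily small, gives $\gamma\to0$. If $z$ is bounded along a sequence of times tending to infinity, a limit of the corresponding triples has $V=0$, so $\mathcal E\ne\emptyset$. This proves the last assertion of the theorem. It remains to show that $\limsup_{t\to\infty}\Gamma(x(t))\le0$.

We use the bound of Hoffman (1952): for every matrix $M$ there is $\kappa$ such that, whenever $P=\{w:Mw\le d\}$ is nonempty, $\operatorname{dist}(y,P)\le\kappa\|[My-d]_+\|$ for all $y$. The constant does not depend on $d$.

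*Estimates common to (a) and (b).* Put $\Lambda=\max\{1,\lambda_1,\dots,\lambda_{C_\le}\}$, and let $y\in\Omega$. The polyhedron $\{w\in\Delta:Aw=Ax\}$ contains $x$. By Hoffman's bound, it contains a point $y'$ with $\|y'-y\|\le K\|h(x)\|$. In particular $g_q(y')\le K\|h(x)\|$. Apply (6) at $y'$, where the terms in $\mu$ cancel, and maximize over $y$. This gives

$$\Gamma(x)+\lambda^\top g^+\le\gamma+\lambda^\top g^-+K\Lambda\|h\|.\tag{15}$$

On any bounded interval of $[0,\infty)$, a steep rate map satisfies $\rho(s)\ge\alpha s$ for some $\alpha>0$. Therefore $\|h\|^2+\sum_q\lambda_q(g_q^-)^2\le KV$. Lemma 6 and the Cauchy–Schwarz inequality give

$$\|h\|\le Kt^{-1/4},\qquad\lambda^\top g^-\le K\Lambda^{1/2}t^{-1/4}.\tag{16}$$

*Case (a).* The last term of (15) is absent, so it suffices to prove $\Lambda=o(t^{1/2})$. Since the gains are locally Lipschitz and each $\theta_q^-$ is steep, (4) gives

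$$\sum_q\dot\lambda_q\le K\|g^+\|-\alpha\,\lambda^\top g^-,\qquad\frac d{dt}\|\lambda\|^2\le K\,\lambda^\top g^+ .$$

Integrate the first inequality. Since $\lambda\ge0$ and $g^+\to0$, we obtain $\int_0^T\lambda^\top g^-\,dt=o(T)$. By (15),

$$\lambda^\top g^+\le\gamma+K\operatorname{dist}(x,\Omega)+\lambda^\top g^-,$$

so $\int_0^T\lambda^\top g^+\,dt=o(T)$ as well. Integrating the second inequality now gives $\|\lambda(T)\|^2=o(T)$, as required.

*Case (b).* By (15) and (16),

$$\Gamma(x)+\lambda^\top g^+\le\gamma+K\Lambda t^{-1/4}.\tag{17}$$

It suffices to prove $\Lambda=o(t^{1/4})$. This is immediate if $C_\le=0$. Otherwise, put $\bar\theta=\max_q\theta_q^+$. Since $\gamma$ and $\Gamma$ are bounded, (17) shows that $g_q^+\le K(\Lambda^{-1}+t^{-1/4})$ whenever $\lambda_q=\Lambda$. The function $\Lambda$ is locally Lipschitz. Almost everywhere, its derivative is either zero or equal to $\dot\lambda_q$ for such an index $q$. Hence

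$$\dot\Lambda\le\bar\theta\big(K(\Lambda^{-1}+t^{-1/4})\big)\qquad\text{for almost every }t\ge1.\tag{18}$$

Fix $\varepsilon\in(0,1)$. Where $\Lambda>\varepsilon t^{1/4}$, inequality (18) gives

$$\dot\Lambda\le\bar\theta(K\varepsilon^{-1}t^{-1/4})=o(t^{-3/4}).$$

For large $t$ this is less than the derivative of $\varepsilon t^{1/4}$. So $[\Lambda-\varepsilon t^{1/4}]_+$ is eventually nonincreasing, and $\limsup\Lambda/t^{1/4}\le\varepsilon$. Let $\varepsilon\downarrow0$.

*Case (c).* Let $\bar x\in\Omega$ be a limit point of $x(t)$. Choose $t_r\to\infty$ in $\mathcal T$ such that $x^r:=x(t_r)\to\bar x$ and each $\lambda_q(t_r)$ converges in $[0,\infty]$. Let $J$ be the set of indices with a nonzero limit. For $q\in J$ we have $g_q(\bar x)=0$, because $\lambda_q\hat\theta_q^-(-g_q)\le V\to0$.

Let $y\in\Omega$ satisfy all nonaffine inequalities strictly. The polyhedron

$$\{w\in\Delta:\ h(w)=h(x^r),\ \ g_q(w)\le g_q(x^r)\text{ for all }q\in J\text{ with }g_q\text{ affine}\}$$

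contains $x^r$, and the residual of $y$ in its defining system tends to zero. By Hoffman's bound, these polyhedra contain points $y^r\to y$.

For nonaffine $g_q$ with $q\in J$, we have $g_q(y)<0=g_q(\bar x)$. Thus, for large $r$, $g_q(y^r)\le g_q(x^r)$ for all $q\in J$. Applying (6) at $y^r$ gives

$$(y^r-x^r)^\top f(x^r)\le\gamma(t_r)+K\sum_{q\notin J}\lambda_q(t_r)\to0 .$$

So $(y-\bar x)^\top f(\bar x)\le0$. By (c) and convexity, such points $y$ are dense in $\Omega$. Hence $\Gamma(\bar x)=0$. ■

### 8.9 Proof of Corollary 1

The gains satisfy condition (b) of Theorem 2. Since $\|h\|^2/2\le V$ and $(g_q^+)^6/6\le V$, Lemma 6 gives the bounds on $h$ and $g^+$. Here $\Phi(R)=R^2/2$, so Lemma 1(c) with $R=t^{-1/4}$ gives $\gamma\le Kt^{-1/4}$.

By (18), there is $K_1$ such that $\dot\Lambda\le K_1t^{-5/6}$ almost everywhere on $\{t\ge1:\Lambda>t^{1/6}\}$. With $K_2=\max(1,6K_1)$, the function $[\Lambda-K_2t^{1/6}]_+$ is therefore nonincreasing on $[1,\infty)$. Thus $\Lambda\le Kt^{1/6}$, and (17) gives $\Gamma(x(t))\le Kt^{-1/12}$. The three bounds extend from $\mathcal T$ to all $t\ge1$ by continuity. ■

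### 8.10 Proof of Remark 2

The proofs of Theorems 1(a) and 2 use the EDM only through Lemma 1, the local Lipschitz continuity of $v$, and the invariance of $\Delta$. The last two properties hold as in Section 8.3. So it suffices to verify $\nabla_pS=v$, the convexity of $S$ in $p$, and (10) for one population of the new type. We drop its index.

For this population $v_i=m\phi_i(\pi_i)-x_i\sum_j\phi_j(\pi_j)$. Following Hofbauer & Sandholm (2009), take $S=m\sum_j\hat\phi_j(\pi_j)$. This function is convex in $p$, and direct computation gives

$$\nabla_pS=v,\qquad p^\top v=m\sum_j\phi_j(\pi_j)\pi_j,\qquad\sigma=\Big(\sum_j\phi_j(\pi_j)\Big)p^\top v,\qquad\gamma=m\max_j\pi_j .$$

Since $\hat\phi_j(s)\le s\phi_j(s)$, relations (10) hold with $e=j$, $\omega_e=m$ and $\delta_e=[\pi_j]_+\le2\|p\|$. The rest of Section 8.1 applies unchanged. ■
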